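# Sharp Outlier Thresholds for Tensor Ring Completion via the Capped Frobenius Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust tensor completion restores a low-rank tensor from entries that are partly missing and partly corrupted. Li et al. proposed minimizing the capped Frobenius norm of the residual over tensor rings. We determine the fraction of adversarial outliers per slice that this criterion tolerates, and how far that fraction can be improved. Consider a generic $I\times\cdots\times I$ tensor of order $N\ge3$ and ring rank $R$, sampled independently at random. Assume that $I\ge CR^2$ and that a slice has at least $C(R^2+\log I)$ observed entries on average, where $C$ depends only on $N$ and the margin from the threshold. With high probability, for noise-free inliers and a sufficiently small cap, the global minimizer is exact below the outlier fraction $\alpha_N=[1-(1-2/N)^N]/4$. This equals $13/54$ for third-order tensors and does not depend on the rank. Above $\alpha_N$, a single corruption defeats every cap, every $\ell_p$-norm, and every other symmetric nondecreasing function of the absolute residuals. Nevertheless, the threshold for identifiability is the strictly larger value $1/4$. It is attained, as the cap tends to zero, by minimizing the capped norm of the worst slice. The guarantees concern the criteria and not an algorithm for minimizing them.**

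***Index Terms*— Adversarial outliers, capped Frobenius norm, identifiability, lower bound, tensor completion (TC), tensor ring.**

## I. Introduction

TENSOR completion (TC) estimates a multiway array from a subset of its entries by means of a low-rank model. The tensor ring model [1] represents each entry as the trace of a product of small matrices, and it has been used to restore images and videos [2], [3]. Least-squares fitting is sensitive to gross errors. Robust methods therefore replace the squared loss by an $\ell_p$-type loss [4], or add a sparse component [5] as in robust principal component analysis (RPCA).

Li et al. [6] proposed the capped Frobenius norm, which truncates each squared residual at $\theta^2$. They select $\theta$ from the median absolute deviation of the residuals, and their experiments show gains over $\ell_p$-norm and RPCA methods in impulsive noise. Their analysis addresses the convergence of the solver. It leaves open how many outliers the criterion can withstand, and whether another loss could withstand more.

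In this work, we answer both questions for outliers with adversarial positions and values. Corruption must be limited slice by slice, because an entirely corrupted slice cannot be restored. We therefore allow a fraction $\alpha$ of the observed entries in every slice to be corrupted. The answer involves the constant

$$\alpha_N=\frac14\left[1-\Big(1-\frac2N\Big)^N\right]. \tag{1}$$

Our main contributions are as follows. All hold with high probability under random sampling, for large tensors with equal dimensions.

1) We prove a lower bound. For $\alpha>\alpha_N$ and any tensor without zero entries, one corruption makes a wrong tensor at least as good as the truth under every symmetric nondecreasing function of the absolute residuals. For the capped norm, the wrong tensor is strictly better, however $\theta$ is chosen.
2) We prove that the capped Frobenius norm attains this bound. For $\alpha<\alpha_N$, noise-free inliers and small $\theta$, a generic tensor is its unique minimizer. The rank may be a small constant times $\sqrt I$, and the number of samples is optimal up to a constant factor.
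3) Under the same assumptions, we prove that identifiability holds up to $\alpha=1/4$ and no further. A slicewise version of the capped norm reaches this limit.

Hence a different loss cannot improve the threshold of [6]. Using the positions of the residuals improves it from $\alpha_N$ to exactly $1/4$.

Section II fixes the model and reviews earlier work. Section III presents the results, and Section IV illustrates the constants. Section V concludes. Proofs are collected in the appendices.

## II. Background

### A. Notations

Tensors are written in calligraphic letters, and their entries in the corresponding lower case letters. Let $[I]=\{1,\dots,I\}$ and $V=[I]^N$. The *slice* $b=(n,i)$ is the set of indices in $V$ whose $n$th coordinate is $i$. The density of a subset of $[I]$, $[I]^{N-1}$ or $V$ is denoted by $\mu(\cdot)$. Throughout,

$$k=R^2,\qquad \kappa=k/I.$$

The observation set $\Omega$ contains each index independently with probability $p$. We write $d_b=|\Omega\cap b|$ and $\nu=pI^{N-1}$ for its mean. A set $A\subseteq\Omega$ is *$\alpha$-sparse* if $|A\cap b|\le\alpha d_b$ for every slice $b$.

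### B. Basic Operations

Let $\mathbb T_R$ be the set of real tensors of the form

$$x_{i_1,\dots,i_N}=\operatorname{tr}\big(\boldsymbol Y_1(i_1)\cdots\boldsymbol Y_N(i_N)\big),\quad \boldsymbol Y_n(i)\in\mathbb R^{R\times R}. \tag{2}$$

The tensor $\mathcal X$ is *generic* if the $NIk$ entries of these cores are algebraically independent over $\mathbb Q$. This holds almost surely when the cores have a joint density. Negating a slice of a tensor negates one matrix in (2), so it preserves both $\mathbb T_R$ and genericity.

The mode-$n$ unfolding factors as

$$\mathcal X_{[n]}=\boldsymbol G\boldsymbol H,\qquad \boldsymbol G\in\mathbb R^{I\times k},\quad \boldsymbol H\in\mathbb R^{k\times I^{N-1}}. \tag{3}$$

Row $\boldsymbol G_i$ vectorizes $\boldsymbol Y_n(i)$. Column $\boldsymbol H_w$ vectorizes the transpose of the cyclic product $\boldsymbol P_w$ of the other $N-1$ matrices.

*Lemma 1:* Let $\mathcal X$ be generic and $I\ge k$. The entries of $\boldsymbol G$ are algebraically independent over $\mathbb Q(\boldsymbol H)$, and any $k$ rows of $\boldsymbol G$ are linearly independent. Every set of columns of $\boldsymbol H$ with density at least $\kappa$ spans $\mathbb R^k$.

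The proof is given in Appendix A.

### C. Related Work

The data are $\mathcal M=\mathcal X+\mathcal S+\mathcal E$ on $\Omega$. Here $\mathcal S$ holds the outliers, $A\subseteq\Omega$ is its support, and $\mathcal E$ is dense noise. The criterion of [6] is

$$f_\theta(\mathcal Z)=\sum_{e\in\Omega}\min\big((m_e-z_e)^2,\theta^2\big),\qquad \mathcal Z\in\mathbb T_R. \tag{4}$$

Guarantees against adversarial outliers are known for matrices [7], [8] and for fully observed Tucker tensors [9]. They tolerate a fraction of each row, column or fiber that decreases with the rank and the coherence. For tensor rings, the convex program of [3] uses about $I^{\lceil N/2\rceil}R^2$ samples up to logarithms, and its robust extension [5] treats randomly located outliers. These works analyze efficient algorithms, which we do not.

The closest identifiability results concern generic data. Ashraphijuo et al. [10] give sufficient sampling conditions for matrices with sparse errors. Hamaguchi and Tanigawa [11] show that $I\log I+O(I\log\log I)$ clean random entries determine a generic tensor of fixed CANDECOMP/PARAFAC (CP) rank. Neither work determines a sharp corruption fraction.

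Our proofs borrow several ideas. Closures of sampling patterns appear in [12] and [13]. One additional generic observation is used to pass from finitely many solutions to a unique one in [14] and [15]. Applying a sparse parity check to the rows of a matrix is the argument of Dinur et al. [16], and we use it with an expander code [17]. The union bound in Appendix D is a sample compression argument [18].

## III. Main Results

We first state the lower bound and the two recovery results. We then describe the structure behind them. Throughout, $N\ge3$ and $0<\varepsilon\le0.1$ are fixed, and $C=C(N,\varepsilon)$ is sufficiently large.

### A. Lower Bound for Symmetric Criteria

*Theorem 1:* Let $I\ge C$ and $\nu\ge C\log I$, and let $\mathcal X\in\mathbb T_R$ have no zero entries. With probability at least $1-e^{-\nu/C}$, there are $\mathcal X'\in\mathbb T_R$ and $\mathcal S$ with $(\alpha_N+\varepsilon)$-sparse support such that the following statements hold for $\mathcal M=\mathcal X+\mathcal S$.

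1) $\mathcal X'$ arises from $\mathcal X$ by negating slices, and it differs from $\mathcal X$ in at least $2/5$ of the entries.
2) For every $u\ge0$,
$$\big|\{e\in\Omega:|m_e-x'_e|>u\}\big|\le\big|\{e\in\Omega:|m_e-x_e|>u\}\big|, \tag{5}$$
and the inequality is strict at $u=0$.

The proof is given in Appendix B.

By (5), the sorted absolute residuals of $\mathcal X'$ are termwise at most those of $\mathcal X$. Consequently, no symmetric nondecreasing function of the absolute residuals has $\mathcal X$ as its unique minimizer. This includes trimmed squares and the median of squares.

If $\rho$ is nondecreasing and $\rho(u)>\rho(0)$ for $u>0$, then $\mathcal X'$ is strictly better under $\sum_e\rho(|m_e-z_e|)$. This includes all $\ell_p$-norms and all $f_\theta$. The same $\mathcal M$ works for all these losses, so choosing $\theta$ from the data does not help.

### B. Threshold of the Capped Frobenius Norm

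The remaining results assume

$$\mathcal X\text{ is generic},\qquad I\ge CR^2,\qquad \nu\ge C(R^2+\log I). \tag{6}$$

Full observation is allowed. The order of $\nu$ is necessary even without outliers. By (3), a slice with fewer than $R^2$ observations is undetermined, and empty slices occur with high probability when $\nu<\frac12\log I$.

*Theorem 2:* Assume (6). There are $\theta_0,L>0$, depending on $\mathcal X$, such that the following holds with probability at least $1-e^{-\nu/C}$. Suppose that

1) $A$ is $(\alpha_N-\varepsilon)$-sparse;
2) $0<\theta\le\theta_0$ and $\|\mathcal E_\Omega\|_F<\theta$;
3) $|s_e|\ge L\theta$ for all $e\in A$.

Then the minimizers of $f_\theta$ over $\mathbb T_R$ are exactly those of the oracle least-squares criterion $\sum_{e\in\Omega\setminus A}(m_e-z_e)^2$. In particular, let $\mathcal E=0$ and let $\mathcal S$ have arbitrary values on an $(\alpha_N-\varepsilon)$-sparse set. Then $\mathcal X$ is the unique minimizer of $f_\theta$ for all sufficiently small $\theta$.

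The proof is given in Appendix E. The outliers may depend on both $\mathcal X$ and $\Omega$.

### C. Threshold of Identifiability

To exploit the positions of the residuals, define the worst-slice capped criterion

$$g_\theta(\mathcal Z)=\max_b\frac1{d_b}\sum_{e\in\Omega\cap b}\min\big((m_e-z_e)^2,\theta^2\big). \tag{7}$$

*Theorem 3:* Assume (6). There are $\theta_0,L>0$, depending on $\mathcal X$, such that the following statements hold with probability at least $1-e^{-\nu/C}$.

1) Let $A$ be $(1/4-\varepsilon)$-sparse, with arbitrary outlier values. If $0<\theta\le\theta_0$ and $\|\mathcal E_\Omega\|_F<\theta$, then every $\mathcal Z\in\mathbb T_R$ with $g_\theta(\mathcal Z)\le g_\theta(\mathcal X)$ satisfies $\|\mathcal Z-\mathcal X\|_F\le L\theta$. If $\mathcal E=0$, then $\mathcal X$ is the only member of $\mathbb T_R$ that agrees with the data outside a $(1/4-\varepsilon)$-sparse set.
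2) There is a generic $\mathcal X'$ that has the opposite sign to $\mathcal X$ in at least $2/5$ of the entries, and there are data that agree with each of $\mathcal X$ and $\mathcal X'$ outside a $(1/4+\varepsilon)$-sparse set. No method can recover both tensors from these data.

The proof is given in Appendix E. The second statement is an elementary sign ambiguity. The first shows that no worse ambiguity exists.

### D. Comparison With RPCA

Negating slices multiplies each unfolding by diagonal orthogonal matrices. It therefore preserves the singular values of all unfoldings, as well as the Frobenius norms of the cores. Hence Theorem 1 remains an obstruction when a penalty built from these quantities is added to the loss. In particular, it applies to a weighted sum of nuclear norms of unfoldings plus the $\ell_1$-norm of the residual, for every positive tradeoff parameter.

### E. Structure of Competing Tensors

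Low-rank plus sparse models need not be closed [19], so we must also control tensors that fit the data only in a limit. For generic $\mathcal X$ and $F\subseteq V$, define

$$\operatorname{cl}(F)=\{e\in V:x_e\in\mathbb Q(x_{e'}:e'\in F)\}.$$

We call $F$ *closed* if $\operatorname{cl}(F)=F$.

*Lemma 2:* Let $\mathcal X$ be generic.

1) Every $F\subseteq V$ has a subset of size at most $v=\lceil NIk(1+\log_2N)\rceil$ with the same closure.
2) There are $\theta_1,L_1>0$, depending on $\mathcal X$, with the following property. If $\mathcal Z\in\mathbb T_R$ and $|z_e-x_e|\le t\le\theta_1$ on a set $F$, then $|z_e-x_e|\le L_1t$ on $\operatorname{cl}(F)$.

The proof is given in Appendix A. The next lemma is the central step. It shows that sign changes are extremal among all ways of agreeing with $\mathcal X$, with constants that do not depend on $R$.

*Lemma 3:* There are $\kappa_0(N,\varepsilon)>0$ and $c_1(N)$ such that the following holds for generic $\mathcal X$ and $\kappa\le\kappa_0$. Let $F$ be closed with $\mu(F)\ge1/2+\varepsilon$. Then there are sets $J_n\subseteq[I]$ of density greater than $1/2$ for which, with $B=\{(n,i):i\notin J_n\}$ and $a=|B|/I$:

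1) $J_1\times\cdots\times J_N\subseteq F$;
2) $\mu(V\setminus F)\ge2\alpha_N\min(a,1)-c_1\kappa$;
3) for each $b\in B$, the density of $F$ in $b$ is at most $1/2+\kappa$. Moreover, the columns $\boldsymbol H_w$ belonging to those indices of $F\cap b$ that lie in no other slice of $B$ do not span $\mathbb R^k$.

The proof is given in Appendix C. Passing to the sample yields the two inequalities that give Theorems 2 and 3.

*Lemma 4:* Assume (6). With probability at least $1-e^{-\nu/C}$, all $d_b$ lie in $[2\nu/3,4\nu/3]$, and the complement $D$ of every closed set $F\ne V$ has the following properties.

1) $2|D\cap A|<|D\cap\Omega|$ for every $(\alpha_N-\varepsilon)$-sparse set $A$.
2) Some slice $b$ has $|D\cap\Omega\cap b|\ge(1/2-3\varepsilon/2)d_b$.

The proof is given in Appendix D.

## IV. Illustration of the Constants

Table I lists the thresholds. They are independent of the rank and the sampling rate within the range (6).

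TABLE I
TOLERABLE FRACTION OF OUTLIERS PER SLICE

| Order $N$ | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Capped norm (4), best among symmetric criteria | 0.2407 | 0.2344 | 0.2306 | 0.2162 |
| Worst-slice norm (7), best among all methods | 0.25 | 0.25 | 0.25 | 0.25 |

To see where $13/54$ comes from, let $N=3$ and negate one third of the slices in each mode. An entry changes sign when it lies in one or three negated slices. These two kinds have densities $4/9$ and $1/27$, so $13/27$ of the entries change. The first kind has density $4/9$ in *every* slice. An adversary can thus spread slightly more than half of the changes evenly, at slightly more than $13/54$ per slice.

The wrong tensor then has fewer nonzero residuals than the truth. However, its residuals are concentrated in the negated slices. Criterion (7) detects this concentration, whereas (4) cannot.

## V. Conclusion

We have shown that, for generic tensor rings under (6), the capped Frobenius norm with a small cap tolerates a fraction $\alpha_N$ of adversarial outliers per slice. No symmetric nondecreasing function of the absolute residuals tolerates more. The largest fraction tolerated by any method is $1/4$, and the worst-slice capped norm reaches it.

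The constants $\theta_0$ and $L$ are not quantified, and the dense noise must be smaller than the cap in total. We also make no claim that the solver of [6], or any efficient algorithm, finds the minimizers studied here.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1:* The statements about $\boldsymbol G$ follow from genericity. Let $\boldsymbol\Delta\ne0$ be an $R\times R$ matrix, and fix all coordinates of $w$ except the one belonging to the last factor of $\boldsymbol P_w$. The other factors are invertible, so $\operatorname{tr}(\boldsymbol\Delta\boldsymbol P_w)$ is a nonzero linear function of the last factor. Any $k$ matrices of one core are linearly independent, so this function vanishes for at most $k-1$ values of the last coordinate. Thus a hyperplane contains less than a fraction $\kappa$ of the columns. ∎

*Lemma 2:* Let $K=\mathbb Q(x_F)$. Choose $F_0\subseteq F$ whose entries form a transcendence basis of $K$, and put $r=|F_0|\le NIk$. Extend it by core entries $y'$ to a transcendence basis of the field $\mathbb Q(\boldsymbol Y)$ of all core entries. Each $x_e$ has degree $N$ in the cores, so Bézout's theorem gives

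$$[K:\mathbb Q(x_{F_0})]=[K(y'):\mathbb Q(x_{F_0},y')]\le[\mathbb Q(\boldsymbol Y):\mathbb Q(x_{F_0},y')]\le N^r.$$

Adjoining an entry outside the current field at least doubles the degree. Hence at most $r\log_2N$ further entries generate $K$, which proves 1).

If $e\in\operatorname{cl}(F)$, there are rational polynomials $P,Q$ with $Q(x_F)x_e=P(x_F)$ and $Q(x_F)\ne0$. By genericity, the equation is an identity in the cores, so it holds for every $\mathcal Z\in\mathbb T_R$. The function $P/Q$ is Lipschitz near $x_F$. There are finitely many pairs $(F,e)$, and 2) follows. ∎

## Appendix B: Proof of Theorem 1

Order $V$ by decreasing $|x_e|$, and let $V_j$ consist of the first $\lfloor j\rfloor$ indices. Given a set of negated slices, let $D$ be the set of indices in an odd number of them, and let $D_1$ be the set of indices in exactly one.

We will choose $A\subseteq D\cap\Omega$, and set $m_e=-x_e$ on $A$ and $m_e=x_e$ elsewhere. The absolute residual of $\mathcal X$ is then $2|x_e|$ on $A$. That of $\mathcal X'$ is $2|x_e|$ on $(D\cap\Omega)\setminus A$. All other residuals vanish. It therefore suffices to achieve

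$$|A\cap V_j|\ge|((D\cap\Omega)\setminus A)\cap V_j|\quad\text{for all }j, \tag{8}$$

with strict inequality at $j=I^N$.

*Step 1: Constants.* Among $r$ independent events of probability $1/N$, exactly one occurs with probability $\pi_r=\frac rN(1-\frac1N)^{r-1}$. An odd number occur with probability $\omega_r=\frac12[1-(1-\frac2N)^r]$. Note that $\omega_N=2\alpha_N$ and $\pi_N>1/e$. Put

$$q=\frac{\alpha_N+\varepsilon/2}{\pi_N}<1,\qquad \gamma=\frac{\varepsilon}{4N},\qquad h=I^{N-1},\qquad j_0=\frac{\varepsilon h}8.$$

The ratio

$$\frac{\omega_r}{\pi_r}=\sum_{l\text{ odd}}\frac1l\binom{r-1}{l-1}(N-1)^{1-l}$$

is nondecreasing in $r$. Hence, for $1\le r\le N$,

$$2q\pi_r-\omega_r\ge\pi_r\Big(2q-\frac{\omega_N}{\pi_N}\Big)=\frac{\varepsilon\pi_r}{\pi_N}\ge4\gamma. \tag{9}$$

*Step 2: Choice of the negated slices.* Let $\tau>0$ be a small constant. Freeze every slice that contains more than $\tau h$ indices of $V_{h/\tau}$. At most $N/\tau^2$ slices are frozen. Negate each unfrozen slice independently with probability $1/N$, and define

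$$\zeta_e=2q\,\mathbf 1_{D_1}(e)-\mathbf 1_D(e)\in[-1,1].$$

By (9), $\mathbb E\zeta_e\ge4\gamma$, except for the boundedly many indices all of whose slices are frozen.

Consider the checkpoints $j_t=j_0(1+\gamma)^t\le I^N$. Let $\lambda_t$ be the largest number of indices of $V_{j_t}$ in an unfrozen slice. Then $\lambda_t\le\tau h$ if $j_t\le h/\tau$, and $\lambda_t\le h$ always. Summing two geometric series gives $\sum_t\lambda_t/j_t=O(\tau)$, with a constant depending only on $N$ and $\varepsilon$.

Two variables $\zeta_e$ are independent unless their indices share an unfrozen slice. For large $I$, the sum $\sum_{e\in V_{j_t}}\zeta_e$ therefore has mean at least $3\gamma j_t$ and variance at most $Nj_t\lambda_t$. By Chebyshev's inequality, it is below $2\gamma j_t$ with probability at most $N\lambda_t/(\gamma^2j_t)$. Choose $\tau$ so that these probabilities sum to at most $1/2$.

Interpolating between checkpoints and using the law of large numbers, we can now fix the negated slices so that

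$$\sum_{e\in V_j}\zeta_e\ge\gamma j/2\qquad(j_0\le j\le I^N), \tag{10}$$

and so that a fraction $1/N+o(1)$ of each mode is negated as $I\to\infty$. Then $\mu(D)=\omega_N+o(1)>2/5$, because $\omega_N>(1-e^{-2})/2$. This proves 1).

The density of $D_1$ in a negated slice is $(1-\frac1N)^{N-1}+o(1)$. In any other slice it is $\frac{N-1}N(1-\frac1N)^{N-2}+o(1)$. Both equal $\pi_N+o(1)$.

*Step 3: Choice of the outliers.* Draw $\Omega$, and put each index of $D_1\cap\Omega$ in $A_0$ independently with probability $q$. Let $\xi_e$ equal $1$ on $A_0$, $-1$ on $(D\cap\Omega)\setminus A_0$, and $0$ elsewhere. These variables are independent, with mean $p\zeta_e$ and variance at most $p$.

By (10) and Bernstein's inequality, $\sum_{e\in V_j}\xi_e>0$ for all integers $j\ge j_0$, except with probability $I^Ne^{-c\nu}$, where $c=c(N,\varepsilon)>0$. Set

$$A=A_0\cup(D\cap\Omega\cap V_{j_0}).$$

Then (8) holds for all $j$, and it is strict at $j=I^N$.

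Finally, Chernoff bounds show that, except with probability $O(NIe^{-c\nu})$, every slice satisfies

$$|A_0\cap b|\le(\alpha_N+5\varepsilon/8)\nu,\qquad d_b\ge(1-\varepsilon/8)\nu,$$

and also $|\Omega\cap V_{j_0}|\le\varepsilon\nu/4$. Thus $A$ is $(\alpha_N+\varepsilon)$-sparse. Since $\nu\ge C\log I$, the total failure probability is at most $e^{-\nu/C}$. ∎

## Appendix C: Proof of Lemma 3

Let $K=\mathbb Q(x_F)$, so that $e\in F$ if and only if $x_e\in K$. Steps 2–5 treat one unfolding (3). There we regard $F$ as a set of pairs $(i,w)$ and write $L_i=\{w:(i,w)\in F\}$. We take $\kappa_0\le\varepsilon/4$ and reduce it as needed.

*Step 1: An auxiliary code.* There is a rational $2k\times k$ matrix $\boldsymbol\Gamma$ with two properties:

(i) for every $\boldsymbol y\ne0$, the vector $\boldsymbol\Gamma\boldsymbol y$ has more than $2k/1000$ nonzero entries;

(ii) the left kernel of $\boldsymbol\Gamma$ is spanned by vectors with at most eight nonzero entries.

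To construct it, let $m=2k$, and join $[m]$ to $[k]$ by four independent uniformly random two-to-one maps. The probability that some set of $l\le m/1000$ left vertices has at most $2l$ neighbors is at most

$$\sum_l\binom ml\binom k{2l}\Big(\frac{4l}m\Big)^{4l}\le\sum_l\Big(\frac{16e^3l}m\Big)^l<1.$$

Fix a graph in which no such set exists. Every nonempty set of at most $m/1000$ left vertices then has a neighbor joined to it by exactly one edge.

The $k\times m$ matrix of edge multiplicities has at most eight nonzero entries per row. Its kernel has dimension at least $k$ and contains no nonzero vector with at most $m/1000$ nonzero entries. Append unit rows until the kernel has dimension exactly $k$, and let the columns of $\boldsymbol\Gamma$ be a basis of it.

*Step 2: Grouping rows.* Choose a row set $Q$ and a column set $U$ maximizing

$$\mu(F\cap(Q\times U))-\Big(\frac12+\frac\varepsilon2\Big)\mu(Q)-\frac\varepsilon4\mu(U).$$

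The full rectangle gives at least $\varepsilon/4$, so both sets are nonempty. Deleting a row or a column cannot increase the value. Hence $\mu(L_i\cap U)\ge1/2+\varepsilon/2$ for every $i\in Q$, and every $w\in U$ lies in $L_i$ for at least $\varepsilon I/4$ rows $i\in Q$.

Fix $s=s(\varepsilon)$ with $(1-\varepsilon/8)^s\le\varepsilon/4000$, and require $2ks<\varepsilon I/8$. We successively choose disjoint nonempty groups $Q_1,\dots,Q_{2k}\subseteq Q$, each of at most $s$ rows, such that

$$O_t=U\setminus\bigcup_{i\in Q_t}L_i\quad\text{satisfies}\quad\mu(O_t)\le\varepsilon/4000.$$

This is possible because, at every stage, each column of $U$ lies in $L_i$ for at least $\varepsilon I/8$ unused rows of $Q$. Thus $s$ independent uniform draws from these unused rows of $Q$ miss a given column with probability at most $(1-\varepsilon/8)^s$. Let $Q_0$ be the union of the groups, and fix a remaining row $i_0\in Q\setminus Q_0$.

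Let $U'$ consist of the columns of $U$ that lie in at most $2k/1000$ of the sets $O_t$. Markov's inequality gives $\mu(U\setminus U')\le\varepsilon/4$. Therefore

$$\mu(L_i\cap U')\ge1/2+\varepsilon/4\qquad(i\in Q). \tag{11}$$

*Step 3: The linearized problem.* Consider the linear system

$$\dot{\boldsymbol G}_i\boldsymbol H_w+\boldsymbol G_i\dot{\boldsymbol H}_w=0,\qquad(i,w)\in F\cap(Q_0\times U'), \tag{12}$$

in unknown rows $\dot{\boldsymbol G}_i$, $i\in Q_0$, and columns $\dot{\boldsymbol H}_w$, $w\in U'$. It has the $k^2$-dimensional space of solutions $(\boldsymbol G\boldsymbol\Lambda,-\boldsymbol\Lambda\boldsymbol H)$, where $\boldsymbol\Lambda$ is any $k\times k$ matrix. We claim that there are no others.

Since $\boldsymbol G$ is algebraically independent over $\mathbb Q(\boldsymbol H)$, specializing $\boldsymbol G$ cannot increase the rank of the system. It suffices to show that the solution space has dimension at most $k^2$ when $\boldsymbol G_i$ is replaced by $\boldsymbol\Gamma_t$ for all $i\in Q_t$.

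For $i,i'\in Q_t$, the row $(\dot{\boldsymbol G}_i-\dot{\boldsymbol G}_{i'})\boldsymbol H$ then vanishes on $L_i\cap L_{i'}\cap U'$. By (11), this set has density at least $\varepsilon/2$. Lemma 1 shows that $\dot{\boldsymbol G}_i$ takes a common value $\boldsymbol g_t$ on $Q_t$. Consequently,

$$\boldsymbol g_t\boldsymbol H_w+\boldsymbol\Gamma_t\dot{\boldsymbol H}_w=0\qquad(w\in U'\setminus O_t).$$

Let $\boldsymbol c$ be one of the sparse vectors in (ii). Combining these equations with coefficients $c_t$ shows that $(\sum_tc_t\boldsymbol g_t)\boldsymbol H$ vanishes on $U'$ outside at most eight sets $O_t$. The remaining set has density above $1/4$, so $\sum_tc_t\boldsymbol g_t=0$. By (ii), there is a matrix $\boldsymbol\Lambda$ with $\boldsymbol g_t=\boldsymbol\Gamma_t\boldsymbol\Lambda$ for all $t$.

For $w\in U'$, the vector $\boldsymbol\Gamma(\boldsymbol\Lambda\boldsymbol H_w+\dot{\boldsymbol H}_w)$ now has at most $2k/1000$ nonzero entries. By (i), $\dot{\boldsymbol H}_w=-\boldsymbol\Lambda\boldsymbol H_w$. This proves the claim.

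*Step 4: Rationality.* Let $K_0\subseteq K$ be generated by the entries in $F\cap(Q_0\times U')$. Let $K_1$ be generated by $\boldsymbol H$ and the rows of $\boldsymbol G$ in $Q_0$. Any derivation of $K_1$ that vanishes on $K_0$ gives a solution of (12). By Step 3, it annihilates every entry in $Q_0\times U'$. In characteristic zero, this means that all these entries are algebraic over $K_0$.

By (11) and Lemma 1, there are $k$ independent columns of $\boldsymbol H$ in $L_{i_0}\cap U'$. Let them form $\boldsymbol H_0$, and put

$$\widetilde{\boldsymbol G}=\boldsymbol G\boldsymbol H_0,\qquad\widetilde{\boldsymbol H}=\boldsymbol H_0^{-1}\boldsymbol H.$$

The entries of $\widetilde{\boldsymbol G}$ are entries of $\mathcal X$ in these $k$ columns. For $w\in U'$, the vector $\widetilde{\boldsymbol H}_w$ is the unique solution of $\widetilde{\boldsymbol G}_i\widetilde{\boldsymbol H}_w=x_{iw}$, $i\in Q_0$. It is therefore algebraic over $K_0$.

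The row $\boldsymbol g=\widetilde{\boldsymbol G}_{i_0}$ lies in $K^k$. Its entries are algebraically independent over $K_1$, and hence over the algebraic closure of $K_0$.

Take $w\in L_{i_0}\cap U'$, so that $\boldsymbol g\widetilde{\boldsymbol H}_w\in K$. Every $\sigma\in\operatorname{Gal}(\overline K/K)$ satisfies $\boldsymbol g(\sigma\widetilde{\boldsymbol H}_w-\widetilde{\boldsymbol H}_w)=0$. The vector in parentheses is algebraic over $K_0$, so it must vanish. Thus $\widetilde{\boldsymbol H}_w\in K^k$.

*Step 5: Structure of one unfolding.* Define

$$J=\{i:\widetilde{\boldsymbol G}_i\in K^k\},\qquad T=\{w:\widetilde{\boldsymbol H}_w\in K^k\}.$$

Step 4 and (11) give $\mu(T)>1/2$. A nonsingular linear system over $K$ has its solution in $K^k$. Together with Lemma 1, this gives the following facts.

(a) $J\times T\subseteq F$.

(b) For $i\notin J$, the columns in $L_i\cap T$ do not span $\mathbb R^k$. In particular, $\mu(L_i\cap T)<\kappa$.

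(c) For $w\notin T$, fewer than $k$ rows $i\in J$ have $(i,w)\in F$.

Hence

$$\tfrac12+\varepsilon\le\mu(J)\mu(T)+(1-\mu(J))(1-\mu(T))+2\kappa.$$

Equivalently, $(2\mu(J)-1)(2\mu(T)-1)\ge2\varepsilon-4\kappa>0$. It follows that $\mu(J)>1/2$. Denote the sets obtained for mode $n$ by $J_n$ and $T_n$, and put $a_n=1-\mu(J_n)$.

*Step 6: Combining the modes.* Let $\phi$, $\chi_n$ and $\psi_n$ equal $1$ on $F$, $J_n$ and $T_n$, respectively, and $-1$ elsewhere. By (a)–(c), we have $\phi(i,w)\le\chi_n(i)\psi_n(w)$ outside a set of density $2\kappa$. On the rows in $J_n$, we have $\phi(i,w)=\psi_n(w)$ outside a set of density $\kappa$.

Draw an index uniformly from $V$, and let $E_n$ be the event that its first $n-1$ coordinates lie in $J_1,\dots,J_{n-1}$. Each of $E_1,\dots,E_{N+1}$ has probability at least $2^{-N}$. In the mode-$n$ unfolding, $E_n$ depends only on $w$. Therefore

$$\begin{aligned}\mathbb E[\phi\mid E_n]&\le(1-2a_n)\,\mathbb E[\psi_n\mid E_n]+O_N(\kappa)\\&=(1-2a_n)\,\mathbb E[\phi\mid E_{n+1}]+O_N(\kappa).\end{aligned}$$

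Iterating, with $\Pi=J_1\times\cdots\times J_N$, gives

$$2\varepsilon\le1-2\mu(V\setminus F)\le\mathbb E[\phi\mid\Pi]\prod_n(1-2a_n)+c_1\kappa. \tag{13}$$

We have $\sum_na_n=a<N/2$. The arithmetic–geometric mean inequality and (13) yield

$$\mu(V\setminus F)\ge\tfrac12\big[1-(1-2a/N)^N\big]-c_1\kappa.$$

The first term is concave and increasing on $[0,N/2]$. It vanishes at $a=0$ and equals $2\alpha_N$ at $a=1$. This proves 2).

For small $\kappa$, (13) also shows that $F$ has density above $1/2$ in $\Pi$. By (a) and (c), a fiber of $\Pi$ that contains $k$ points of $F$ lies entirely in $F$. We claim that an $r$-dimensional axis-parallel section of $\Pi$ lies in $F$ whenever $F$ has density at least $2r\kappa$ in it.

For $r=1$, this follows from $|J_n|>I/2$. For $r>1$, at least a fraction $2\kappa$ of its parallel $(r-1)$-dimensional sections have density at least $2(r-1)\kappa$. There are at least $k$ of them, and they lie in $F$ by induction. Every transversal fiber then lies in $F$, which proves the claim. Taking $r=N$ and $2N\kappa\le1/2$ proves 1).

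Finally, 1) and (c) imply $\prod_{l\ne n}J_l\subseteq T_n$. Statement 3) now follows from (b) and $\mu(T_n)>1/2$. ∎

## Appendix D: Proof of Lemma 4

Put $\delta=1/(40N)$. Choose $\eta>0$ sufficiently small in terms of $N$ and $\varepsilon$. Then choose $C$ large enough that $\kappa\le\min(\kappa_0,\eta)$ and the estimates below apply.

*Step 1: Properties of the sample.* With probability at least $1-e^{-\nu/C}$, the following statements hold.

(S1) $|d_b-\nu|\le\eta\nu$ for every slice.

(S2) For every closed $F$ and every union $W$ of slices of one mode, $|F\cap W\cap\Omega|\le(\mu(F\cap W)+\eta)\nu I$.

(S3) A subset of $\Omega\cap b$ whose columns $\boldsymbol H_w$ do not span $\mathbb R^k$ has at most $(\kappa+\eta)\nu$ elements.

(S4) For every set $B$ of at most $\delta I$ slices, at most $\nu|B|/(10N)$ observed indices lie in two or more slices of $B$.

Statement (S1) follows from Chernoff's bound.

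For (S2) and (S3), we use a general estimate. Let a ground set have at most $m/p$ elements, and let $1\le r\le\eta m/2$. Assign a subset $\Phi(F_0)$ of the ground set to each subset $F_0$ of size at most $r$. Conditional on $F_0\subseteq\Omega$, the other indices remain independent, so

$$|\Phi(F_0)\cap\Omega|\le p|\Phi(F_0)|+\eta m \tag{14}$$

fails with probability at most $e^{-\eta^2m/12}$. Thus (14) holds for all observed $F_0$ simultaneously, except with probability

$$\sum_{j\le r}\frac{m^j}{j!}\,e^{-\eta^2m/12}\le\Big(\frac{em}r\Big)^re^{-\eta^2m/12}.$$

When $m/r$ is large, this is at most $e^{-\eta^2m/24}$.

For (S2), use the ground set $W$, with $m=\nu I$, $r=v$ and $\Phi(F_0)=\operatorname{cl}(F_0)\cap W$. By Lemma 2, the set $F\cap W\cap\Omega$ has a subset $F_0$ of size at most $v$ with

$$F\cap W\cap\Omega\subseteq\Phi(F_0)\subseteq F\cap W.$$

There are at most $N2^I$ choices of $W$, and $m/r$ is large by (6).

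For (S3), use the ground set $b$, with $m=\nu$ and $r=k$. Let $\Phi(F_0)$ consist of the indices whose columns lie in the span of those of $F_0$. By Lemma 1, it has density below $\kappa$ when that span is proper. There are $NI$ slices, and again (6) suffices.

For (S4), let $|B|=l\le\delta I$. At most $l^2I^{N-2}/2$ indices lie in two slices of $B$, so the expected number observed is at most $\nu l/(80N)$. Eight times this bound is exceeded with probability at most $(e/8)^{\nu l/(10N)}$. Sum over the at most $(NI)^l$ choices of $B$, and then over $l$.

*Step 2: The two inequalities.* Let $F\ne V$ be closed, and let $A$ be $(\alpha_N-\varepsilon)$-sparse. By (S1) and (S2),

$$|D\cap\Omega|\ge(\mu(D)-2\eta)\nu I. \tag{15}$$

If $\mu(F)<1/2+\varepsilon$, then (15) gives $|D\cap\Omega|\ge(1/2-3\varepsilon/2)|\Omega|$. This exceeds $2|A|$, which proves 1). Averaging over the slices of one mode proves 2).

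Otherwise, apply Lemma 3. The slices of $B$ cover $D$, so $B$ is nonempty. The slices of any one mode also cover $D$. Using the better of these two covers,

$$|D\cap A|\le(\alpha_N-\varepsilon)(1+\eta)\min(a,1)\,\nu I. \tag{16}$$

Suppose that $a>\delta$. Lemma 3 and (15) give

$$|D\cap\Omega|\ge\big(2\alpha_N\min(a,1)-c_1\kappa-2\eta\big)\nu I.$$

Since $\eta$ and $\kappa$ are small relative to $\varepsilon\delta$, this exceeds twice the right side of (16). This proves 1).

Some mode contributes at least $\delta I/N$ slices to $B$. Let $W$ be their union. By statement 3) of Lemma 3 and (S2), one of these slices contains at most $(1/2+\kappa+\eta N/\delta)\nu$ observed indices of $F$. Together with (S1), this proves 2).

Suppose finally that $a\le\delta$. By (S1) and (S4), at least $(0.9-\eta)\nu|B|$ observed indices lie in exactly one slice of $B$. By statement 3) of Lemma 3 and (S3), at most $(\kappa+\eta)\nu|B|$ of them lie in $F$. Hence $|D\cap\Omega|\ge0.8\nu|B|$, which exceeds twice the right side of (16). Also, some slice of $B$ contains at least $0.8\nu\ge d_b/2$ observed indices of $D$. Both statements follow. ∎

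## Appendix E: Proofs of Theorems 2 and 3

We work on the event of Lemma 4 and take $\theta_0=\theta_1/2$.

*Theorem 2:* Take $L=2L_1+2$. Then

$$f_\theta(\mathcal X)=|A|\theta^2+\|\mathcal E_{\Omega\setminus A}\|_F^2<(|A|+1)\theta^2.$$

Let $f_\theta(\mathcal Z)\le f_\theta(\mathcal X)$, and put $F=\{e\in\Omega:|m_e-z_e|<\theta\}$. Then $|F|\ge|\Omega\setminus A|$, and $|z_e-x_e|<2\theta$ on $F\setminus A$.

Let $D=V\setminus\operatorname{cl}(F\setminus A)$. If some $e\in F\cap A$ were outside $D$, Lemma 2 would give $|z_e-x_e|\le2L_1\theta$. This would force $|s_e|<L\theta$, contrary to the assumption. Thus $F\cap A\subseteq D$, and

$$|(D\cap\Omega)\setminus A|\le|(\Omega\setminus A)\setminus F|\le|F\cap A|\le|D\cap A|.$$

By statement 1) of Lemma 4, $D$ must be empty. Hence $F\cap A=\emptyset$, so $F=\Omega\setminus A$ and

$$f_\theta(\mathcal Z)=|A|\theta^2+\sum_{e\in\Omega\setminus A}(m_e-z_e)^2. \tag{17}$$

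The right side of (17) is an upper bound on $f_\theta$ everywhere. The two sides therefore have the same sublevel set at the level $f_\theta(\mathcal X)$, and they agree on that set. They have the same minimizers.

If $\mathcal E=0$, the assumptions on $\theta$ hold whenever $\theta$ is small enough. The right side of (17) is minimized exactly by the tensors that equal $\mathcal X$ on $\Omega\setminus A$. The argument above, applied to $\mathcal Z=\mathcal X$, gives $\operatorname{cl}(\Omega\setminus A)=V$. By Lemma 2 with $t=0$, the only such tensor is $\mathcal X$. ∎

*Theorem 3:* Put $\alpha=1/4-\varepsilon$. We have $g_\theta(\mathcal X)\le(\alpha+1/\min_bd_b)\theta^2$. Let $g_\theta(\mathcal Z)\le g_\theta(\mathcal X)$, and put $A'=\{e\in\Omega:|m_e-z_e|\ge\theta\}$. Then $|A'\cap b|\le\alpha d_b+2$ for every slice.

The complement $D$ of $\operatorname{cl}(\Omega\setminus(A\cup A'))$ therefore satisfies

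$$|D\cap\Omega\cap b|\le(1/2-2\varepsilon)d_b+2<(1/2-3\varepsilon/2)d_b$$

for every $b$, since $\nu$ is large. By statement 2) of Lemma 4, $D$ is empty. We have $|z_e-x_e|<2\theta$ on $\Omega\setminus(A\cup A')$, so Lemma 2 gives $\|\mathcal Z-\mathcal X\|_F\le2L_1I^{N/2}\theta$.

If $\mathcal E=0$ and $\mathcal Z$ agrees with the data outside an $\alpha$-sparse set $A'$, the same argument with $t=0$ gives $\mathcal Z=\mathcal X$. This proves 1).

For 2), negate $\lfloor I/2\rfloor$ slices in every mode to obtain the generic tensor $\mathcal X'$. The set $D$ of changed entries has density $1/2+o(1)$ in every slice. Assign each index of $D\cap\Omega$ to $A$ or $A'$ by a fair coin. By Chernoff's bound, both sets are $(1/4+\varepsilon)$-sparse, except with probability $O(NIe^{-c\nu})$. Let $\mathcal M$ equal $\mathcal X'$ on $A$ and $\mathcal X$ elsewhere. It agrees with $\mathcal X$ outside $A$ and with $\mathcal X'$ outside $A'$. Enlarging $C$ absorbs the additional failure probability. ∎
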